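# How the Number of States Enters PAC Learning from Noisy Markovian Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study learning from one trajectory of a Markov chain with at most $N$ states whose $i$-step transition probabilities lie within $\beta e^{-\psi i}$ of the stationary probabilities, where $\beta\ge1$ and $0<\psi\le\frac12$. Put
$$\Gamma=\frac1\psi\left(d\ln\frac{e\beta N}{d}+\ln(e\beta N)\ln\frac1\delta\right).$$
For small $\epsilon,\delta$ and $N\ge 8d\log_2(2\beta)$, we find the worst-case sample size up to absolute constants in two cases. (1) For classes of at most $2^d$ Boolean functions under classification noise $\eta$, it is $\frac{\Gamma}{\epsilon}+\frac{d+\ln(1/\delta)}{\epsilon(1-2\eta)^2}$. (2) For proper agnostic learning of $[0,1]$-valued classes of pseudo-dimension at most $d$ under quadratic loss, it is $\Gamma/\epsilon^2$. The lower bounds come from an explicit non-reversible chain. The upper bounds can be smaller by a factor of order $\ln N$ than those obtained from the mixing time.

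*Keywords:* PAC Learning, Lower Bounds, Classification Noise, Markovian Process, VC dimension, Real-valued Function Learning.

## 1. Introduction

A supervised learner is shown labelled examples and must produce a hypothesis that also predicts well on new instances. Valiant's probably approximately correct (PAC) criterion [17] asks for error at most $\epsilon$ with probability at least $1-\delta$. Angluin and Laird [1] allowed each label to be flipped independently with probability $\eta<\frac12$. For independent instances and $2^d$ hypotheses, the worst-case number of examples then has order $(d+\ln(1/\delta))/(\epsilon(1-2\eta)^2)$ [3, 10, 15].

Gamarnik [8] let the instances follow a Markov chain on $N$ states. Chinthalapati [6] carried this over to noisy labels and to real-valued functions, assuming that the transition matrix $P$ and stationary distribution $\pi$ satisfy
$$|P^i(x,x')-\pi(x')|\le\beta e^{-\psi i}\qquad\text{for all states }x,x'\text{ and all }i\ge0.\tag{1}$$
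Both authors keep only examples that are far enough apart to be nearly independent. In [6], a bound $l$ for independent examples thereby becomes a bound of order $\frac l\psi\ln\frac{lN\beta}{\delta}$.

In this paper, we determine how far the bounds of [6] for Markov chains can be improved. First, we construct a chain which shows that a logarithm of the number of states must multiply the dimension, for every learner, even from a stationary start. Secondly, we show that the right logarithm is $\ln(e\beta N/d)$. This gives matching bounds for finite classes under classification noise (Theorems 4.1 and 4.2) and for proper learning of real-valued classes (Theorems 5.1 and 5.2). For VC classes under classification noise, the bounds match up to a factor $\ln\frac1{\epsilon(1-2\eta)}$. We take $\psi\le\frac12$ and $\epsilon,\delta$ below fixed constants, and the lower bounds need $N\ge8d\log_2(2\beta)$.

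The best earlier upper bounds that we know of for finite classes follow from Paulin's concentration inequalities [13] and a union bound. They multiply $d$ by the mixing time, which under (1) can have order $\psi^{-1}\ln(\beta N)$. We show in Section 4 that no union bound over the failure probabilities of single hypotheses can do better. For least squares regression, Nagaraj et al. [12] prove lower bounds in terms of the mixing time, and Ziemann et al. [19] show that it need not multiply the noise term. Chen, Liang and Wang [5] obtain sharp agnostic rates for VC classes under Dobrushin's condition, which (1) does not imply. To our knowledge, the exact dependence on $N$ under (1) is new in both directions.

## 2. A Markov chain that is slow to supply new information

We start with the setting. Throughout, $\beta\ge1$, $0<\psi\le\frac12$, $0<\epsilon\le\frac1{512}$, $0<\delta\le\frac1{16}$, and $1\le d\le N$ are integers. The letters $c,C$ denote positive absolute constants that may change from line to line.

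Let $\mathcal M$ be the set of irreducible aperiodic chains that satisfy (1) on a state space $X$ with $|X|\le N$. The learner receives $z=((x_1,y_1),\dots,(x_T,y_T))$, where $x_0,x_1,\dots$ is a trajectory of a chain in $\mathcal M$. Given the trajectory, the labels are independent, and the law of $y_i$ is a fixed function of $x_i$. We also write $\pi$ for the stationary law of a labelled example, $\pi f$ for the mean of $f$, and $E_\pi$ for expectation when $x_0\sim\pi$. Put
$$L=\ln\frac1\delta,\qquad \Lambda_k=\frac1\psi\ln\frac{e\beta N}{k},\qquad \Gamma=d\Lambda_d+L\Lambda_1 .$$

Condition (1) forces every non-trivial eigenvalue to have modulus at most $e^{-\psi}$. The following chain nevertheless holds on to one piece of information for a time of order $\Lambda_k$. It forgets completely after a fixed number of moves, and until then a random register keeps all transition probabilities small.

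**Lemma 2.1.** *Suppose $N\ge8k\log_2(2\beta)$. Let $\mu$ be a distribution with full support on a set $S$ of at most $2k$ marks, and let $0<p\le\frac12$. There is a chain in $\mathcal M$ with the following properties.*

*(i) Each state is idle or carries one mark. The states with mark $s$ have stationary probability $p\mu(s)$.*

*(ii) At each step, independently of the past, a new mark is drawn from $\mu$ with probability $\kappa\le\min\{\frac12,24p/\Lambda_k\}$. Otherwise the chain keeps its mark or is idle.*

*(iii) The state space does not depend on $\mu$. A stationary trajectory is a fixed function of the marks drawn (including the initial mark, if any) and of auxiliary randomness whose law does not depend on $\mu$. Given the auxiliary randomness, the number of marks is fixed and they are independent with law $\mu$.*

**Proof:** *Step 1: the states.* Let
$$m=\max\left\{\lfloor\log_2\beta\rfloor,\ \left\lfloor\log_4\frac N{2k}\right\rfloor\right\}\ge1,\qquad M=\lceil 2^m/\beta\rceil,$$
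$$X=\Big(\big(S\times\{0,\dots,m-1\}\big)\cup\{\text{idle}\}\Big)\times\{1,\dots,M\}.$$
We call the number attached to a mark its age, and the last coordinate the register. If $m=\lfloor\log_2\beta\rfloor$, then $M=1$ and $|X|\le2km+1\le N$. Otherwise $|X|\le2k(m+1)2^m\le2k4^m\le N$. Also,
$$\ln\frac{e\beta N}k\le1+\ln2+(m+1)\ln8\le6m.$$

*Step 2: the transitions.* Define $q$ by $(1-q)^m=1-p$, so that $q\le p$ and $q\le2p/m$. Let $R$ be the transition matrix of the following move. The register is redrawn uniformly. Independently, with probability $q$, a new mark is drawn from $\mu$ and given age 0. If no mark is drawn, the age increases by one, reaching age $m$ makes the state idle, and an idle state stays idle. Our chain is
$$P=(1-2\psi)I+2\psi R.$$

After $m$ moves the state is independent of the starting state. Hence, for $j\ge m$, every row of $R^j$ equals the same strictly positive distribution $\pi$. So $P$ is irreducible and aperiodic with stationary distribution $\pi$. The state is marked exactly when a draw occurred in the last $m$ moves, which gives (i). Property (ii) holds with $\kappa=2\psi q\le4\psi p/m$. For (iii), take as auxiliary randomness everything except the values of the marks.

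*Step 3: condition (1).* For $1\le j<m$, both $R^j(x,x')$ and $\pi(x')$ lie in $[0,1/M]$, and $1/M\le\beta2^{-m}$. Therefore $|R^j(x,x')-\pi(x')|\le\beta2^{-j}$ for every $j\ge0$. By the binomial theorem,
$$|P^i(x,x')-\pi(x')|\le\beta\sum_{j}\binom ij\psi^j(1-2\psi)^{i-j}=\beta(1-\psi)^i\le\beta e^{-\psi i}.\qquad\blacksquare$$

With $k=1$ and $p=\frac12$, a chain started idle is marked at time $i$ with probability at most $12i/\Lambda_1$. Its total variation mixing time is thus at least $\Lambda_1/48$.

We shall combine this chain with a form of Assouad's lemma (see [16]). The *affinity* of two distributions on a finite set is $\rho=\sum_z\sqrt{\Pr(z)\Pr'(z)}$. It cannot decrease when the same function is applied to both.

**Lemma 2.2 (Assouad).** *Let $\Pr_\omega$, $\omega\in\{0,1\}^k$, be distributions such that $\rho^2\ge e^{-\alpha}$ for any two whose indices differ in one bit. Suppose that an estimator of $\omega$ gets at most $k/16$ bits wrong with probability at least $1-\delta$ under every $\Pr_\omega$. Then $\alpha\ge\frac12$. If $k=1$, then $\alpha\ge L/2$.*

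**Proof:** By Cauchy–Schwarz, $\sum_z\min\{\Pr(z),\Pr'(z)\}\ge\rho^2/2$. So, for uniform $\omega$, each bit is wrong with probability at least $e^{-\alpha}/4$. The expected fraction of wrong bits is at most $\frac1{16}+\delta\le\frac18$, whence $\alpha\ge\ln2$. If $k=1$ it is at most $\delta$, whence $e^{-\alpha}\le4\delta\le\sqrt\delta$. ■

## 3. Uniform bounds for sub-samples of a Markov chain

Fix a chain in $\mathcal M$ and put
$$n=\lceil\Lambda_d\rceil,\qquad\tau=\lceil5\Lambda_1\rceil,\qquad Q=P^n .$$
Then $n\le\tau$ and $nd+\tau L\le C\Gamma$. From (1),
$$|Q^j(x,x')-\pi(x')|\le e^{-j}d/N\qquad(j\ge1),\tag{2}$$
$$\|P^i(x,\cdot)-\pi\|_{TV}\le100^{-\lfloor i/\tau\rfloor}\qquad(i\ge0).\tag{3}$$

As in [6, 8], we look at every $n$th example. Our $n$, however, can be far below the mixing time, so neighbouring terms may remain strongly dependent.

Let $\Pi$ be the matrix with all rows equal to $\pi$. A *sub-sample* of length $l$ is a sequence of labelled examples $w_i=(u_i,y_i)$, $1\le i\le l$, where $u_0\sim\pi$ and, given the past, $u_i$ has law $Q_i(u_{i-1},\cdot)$ for a fixed choice of $Q_i\in\{Q,\Pi\}$. Allowing $\Pi$ lets us concatenate independent runs. The sub-sample is *unbroken* if $Q_i=Q$ for all $i\ge2$.

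The key observation is that the average of these conditional laws is close to $\pi$ after about $d$ steps. This is a single statement about the chain, so it needs no union bound over hypotheses.

**Lemma 3.1.** *Let $\mathcal F$ be a finite set of $[-1,1]$-valued functions with $\pi f^2\le\sigma^2$, and let $D\ge\max\{d,\ln(2|\mathcal F|)\}$. For every sub-sample,*
$$E\max_{f\in\mathcal F}\Big|\sum_{i=1}^l(f(w_i)-\pi f)\Big|\le4\sigma\sqrt{lD}+2D.$$

**Proof:** *Step 1:* Define
$$\nu=\frac1l\sum_{i=1}^lQ_i(u_{i-1},\cdot),\qquad\chi^2=\sum_{x\in X}\frac{(\nu(x)-\pi(x))^2}{\pi(x)}.$$
Each $Q_i(u_{i-1},x)$ has mean $\pi(x)$. For $i\le j$, the product $Q_i\cdots Q_j$ is $Q^{j-i+1}$ or $\Pi$. By (2), the covariance of $Q_i(u_{i-1},x)$ and $Q_j(u_{j-1},x)$ is
$$E\Big[Q_i(u_{i-1},x)\big((Q_i\cdots Q_j)(u_{i-1},x)-\pi(x)\big)\Big]\le\pi(x)\,e^{-(j-i+1)}\frac dN .$$
Since $e^{-1}+2\sum_{j\ge2}e^{-j}<1$, we get $\operatorname{Var}\nu(x)\le\pi(x)d/(Nl)$. Summing over $x$,
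$$E\chi^2\le d/l.\tag{4}$$

*Step 2:* Extend $\nu$ to labelled examples using the label laws. Cauchy–Schwarz gives $|\nu g-\pi g|\le\chi\sqrt{\pi g^2}$ for every bounded $g$. Hence, for $f\in\mathcal F$,
$$|\nu f-\pi f|\le\chi\sigma,\qquad\nu f^2\le\sigma^2+\chi\sigma\le2\sigma^2+\chi^2.\tag{5}$$
Let $0<\lambda\le1$. Using $e^a\le1+a+a^2$ for $|a|\le1$ and conditioning successively on the past,
$$E\exp\Big(\pm\lambda\Big(\sum_if(w_i)-l\nu f\Big)-\lambda^2l\,\nu f^2\Big)\le1.$$
By Jensen's inequality, the maximum of the exponent over $f$ and the sign has expectation at most $D$. With (4) and (5), the quantity in the lemma is therefore at most
$$D/\lambda+\lambda(2l\sigma^2+d)+\sigma\sqrt{ld}.$$
Take $\lambda=\min\{1,\sqrt{D/(l\sigma^2)}\}$. ■

To pass from finite classes to VC classes, we use the following known bounds ([9]; see also [2]).

**Lemma 3.2 (Sauer; Haussler).** *Let $\mathcal A$ be a family of subsets of $X$ with VC dimension at most $d$. It has at most $(em/d)^d$ traces on any $m\ge d$ points. For $0<r\le1$, it has a subfamily of at most $e(d+1)(2e/r)^d$ sets, called an $r$-cover, such that every $A\in\mathcal A$ satisfies $\pi(A\triangle A')\le r$ for some $A'$ in the subfamily.*

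It remains to show that the chain cannot spend long in any of the small sets $A\triangle A'$. For this we discard the order of the sub-sample. That visit counts can be closer to independent sampling than trajectories are is the theme of [7]. Our Step 2 adapts Radhakrishnan's entropy proof of Brégman's theorem [14].

**Lemma 3.3.** *Let $\mathcal A$ have VC dimension at most $d$, and let $l\ge d$. Let $G(u)$ be the largest number of terms of $u=(u_1,\dots,u_l)$ that lie in one set $A\triangle A'$ with $A,A'\in\mathcal A$ and $\pi(A\triangle A')\le d/l$. For an unbroken sub-sample, $EG(u)\le Cd\ln(el/d)$.*

**Proof:** *Step 1: independent points.* Let $v,v'$ be independent with law $\pi^l$, and let $Z$ range over the sets $A\triangle A'$ in the statement. Since $l\pi(Z)\le d$, Jensen's inequality gives
$$Ee^{(G(v)-2d)/3}\le E\max_Z\exp\Big(\frac13\sum_i\big(1_Z(v_i)-2\cdot1_Z(v_i')\big)\Big).$$
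Swap each pair $(v_i,v_i')$ independently with probability $\frac12$. For fixed points and fixed $Z$, each pair contributes an expected factor of $1$, $e^{-1/3}$ or $\frac12(e^{1/3}+e^{-2/3})$, all at most 1. There are at most $(2el/d)^{2d}$ traces on the $2l$ points. Thus
$$\ln E_{v\sim\pi^l}\,e^{G(v)/3}\le\tfrac23d+2d\ln(2el/d).\tag{6}$$

*Step 2: discarding the order.* Now let $u$ be the sub-sample, let $\varphi$ be an independent uniform permutation, and define $v$ by $v_{\varphi(i)}=u_i$. With $K(x,x')=Q(x,x')/\pi(x')$,
$$\Pr(v,\varphi)=\frac{\pi^l(v)}{l!}\prod_{i<l}K(u_i,u_{i+1}).$$

View $\varphi$ as a directed path $\varphi(1)\to\dots\to\varphi(l)$ through the positions $1,\dots,l$. Given $v$, guess this path as follows. Choose its end uniformly, and begin with $l$ one-point paths. Take the other positions $a$ in increasing order. At its turn, $a$ is the last point of its current path. Join it to the first point $b$ of one of the other paths, chosen with probability proportional to $K(v_a,v_b)$, and give up if all these weights vanish.

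Each $\varphi$ arises from just one sequence of choices. Along that sequence, let $W_r$ be the sum of the weights at the turn with $r$ other paths, for $r=l-1,\dots,1$. The probability of guessing $\varphi$ is
$$q(\varphi\mid v)=\frac1l\,\frac{\prod_{i<l}K(u_i,u_{i+1})}{\prod_{r<l}W_r}.$$
As $\sum_\varphi q(\varphi\mid v)\le1$, Gibbs' inequality gives $E\ln\Pr(\varphi\mid v)\ge E\ln q(\varphi\mid v)$. Therefore
$$E\ln\frac{\Pr(v)}{\pi^l(v)}\le E\ln\frac{\Pr(v,\varphi)}{\pi^l(v)\,q(\varphi\mid v)}=\sum_{r<l}E\ln\frac{W_r}r .$$

Given $\varphi$, the sum $W_r$ consists of $r$ terms $K(u_i,u_j)$, with one fixed $i$ and distinct fixed $j\ne i$. By (2), for $s\ge1$,
$$EK(u_i,u_{i+s})=\sum_{x,x'}\frac{\pi(x)Q(x,x')}{\pi(x')}\,Q^s(x,x')\le1+de^{-s},$$
$$EK(u_i,u_{i-s})=\sum_xQ^{s+1}(x,x)\le1+de^{-s-1}.$$
Hence $EW_r\le r+d$, and Jensen's inequality yields
$$E\ln\frac{\Pr(v)}{\pi^l(v)}\le\ln\binom{l+d}d\le d\ln(2el/d).\tag{7}$$

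*Step 3:* We have $G(u)=G(v)$. By the variational formula for relative entropy [4, Chapter 4], $EG(v)/3$ is at most the sum of the left sides of (6) and (7). ■

The confidence parameter is handled by a standard coupling argument (compare [13]).

**Lemma 3.4.** *Cut the sample into $J$ consecutive blocks, each of length at least $\tau$. Suppose that $F$ changes by at most 1 when one block is changed. For any initial distribution, $|F-E_\pi F|\le C\sqrt{JL}$ with probability at least $1-\delta/2$.*

**Proof:** By (3), two copies of the chain can be coupled so that they meet at the end of each block with conditional probability at least $\frac12$, and agree in states and labels afterwards. They differ on at most two blocks in expectation. So $|EF-E_\pi F|\le2$, and the martingale obtained by revealing one block at a time has increments at most 3 in absolute value. Azuma's inequality gives $\Pr(|F-EF|>a)\le2e^{-a^2/(18J)}$. ■

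## 4. Boolean-valued function learning from noisy Markovian examples

Let $H$ be a class of Boolean functions on $X$ containing the target $t$. Each label is $t(x_i)$, flipped independently with probability $\eta\in[0,\frac12)$. The error of $h$ is $er_\pi(h)=\pi\{x:h(x)\ne t(x)\}$.

**Theorem 4.1.** *Suppose $N\ge8d\log_2(2\beta)$. There are a chain in $\mathcal M$ and a class $H$ with $|H|\le2^d$ for which the following holds. If a learner achieves $er_\pi(h)\le\epsilon$ with probability at least $1-\delta$ for every $t\in H$, from a stationary start, then*
$$T\ge\frac c\epsilon\left(\Gamma+\frac{d+L}{(1-2\eta)^2}\right).$$
*The learner may be randomised, may know $P$ and $\eta$, and may output any Boolean function.*

**Proof:** Let $k\in\{1,d\}$. Apply Lemma 2.1 with $\mu$ uniform on $\{1,\dots,k\}$ and $p=32\epsilon\le\frac1{16}$. For $\omega\in\{0,1\}^k$, let $t_\omega$ equal $\omega_s$ on states with mark $s$ and 0 on idle states. These functions form $H$.

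Estimate $\omega_s$ by the $\pi$-majority value of $h$ on the states with mark $s$. Each wrong bit contributes at least $p/(2k)=16\epsilon/k$ to the error. A successful learner therefore gives an estimator as in Lemma 2.2.

Suppose $\omega,\omega'$ differ only in bit $s$, and let $V$ count the examples with mark $s$. The trajectory has the same law in both cases, so the affinity is $\rho=E\theta^V$, where $\theta=2\sqrt{\eta(1-\eta)}$ and $0^0=1$. We bound it in two ways, using $1-a\ge e^{-2a}$ for $0\le a\le\frac12$. First,
$$\rho^2\ge\Pr(V=0)^2\ge\Big(1-\frac pk\Big)^2\Big(1-\frac\kappa k\Big)^{2T}\ge\exp\Big(-\frac14-\frac{96pT}{k\Lambda_k}\Big).$$
Secondly, if $\eta\ge\frac14$, Jensen's inequality and $EV=pT/k$ give
$$\rho^2\ge\big(1-(1-2\eta)^2\big)^{pT/k}\ge\exp\Big(-\frac{2(1-2\eta)^2pT}k\Big).$$
If $\eta<\frac14$, the second bound is not needed, because $(1-2\eta)^{-2}\le4\le2\Lambda_k$.

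For $k=d$ and $k=1$ respectively, Lemma 2.2 now yields
$$T\ge\frac{cd}\epsilon\Big(\Lambda_d+\frac1{(1-2\eta)^2}\Big),\qquad T\ge\frac{cL}\epsilon\Big(\Lambda_1+\frac1{(1-2\eta)^2}\Big).$$
Choose the $k$ that gives the larger bound. ■

For the converse, we must show that every bad hypothesis is tested often. The proof uses independent blocks as in [18] and the truncation of Mendelson's small-ball method [11].

**Lemma 4.1.** *Fix a chain in $\mathcal M$, and let $\mathcal A$ be a family of sets with $\pi(A)\ge\epsilon$. Suppose that either (a) $|\mathcal A|\le2^d$ and $T\ge C\Gamma/\epsilon$, or (b) $\mathcal A$ has VC dimension at most $d$ and $T\ge C(\Gamma/\epsilon)\ln(1/\epsilon)$. For any initial distribution, with probability at least $1-\delta/2$, every $A\in\mathcal A$ is visited at least $\epsilon T/8$ times.*

**Proof:** Let $B$ be the least multiple of $n$ that is at least $300\tau/\epsilon$. Use the first $J=\lfloor T/(2B)\rfloor$ blocks of length $2B$, and put $l=JB/n$. Let $V_j(A)$ count the visits to $A$ in the second half of block $j$, and let
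$$F_{\mathcal A}=\min_{A\in\mathcal A}\sum_{j=1}^J\min\Big\{\frac{V_j(A)}{B\epsilon},1\Big\}.$$

*Step 1: one block.* Assume a stationary start. Put $f_A=\epsilon1_A/\pi(A)$, so that $0\le f_A\le1_A$, $\pi f_A=\epsilon$ and $\pi f_A^2\le\epsilon$. Let $U_j(A)$ be the sum of $f_A$ over the second half of block $j$, divided by $B\epsilon$. It has mean 1 and is at most $V_j(A)/(B\epsilon)$.

By (3), the covariance of $f_A$ at lag $i$ is at most $\epsilon\cdot100^{-\lfloor i/\tau\rfloor}$. So $\operatorname{Var}U_j(A)\le3\tau/(B\epsilon)\le0.01$, and
$$E\min\{U_j(A),1\}\ge0.9 .$$

*Step 2: finite families.* Let $D\ge\max\{d,\ln(2|\mathcal A|)\}$. We claim that $E_\pi F_{\mathcal A}\ge0.8J$ if $l\epsilon\ge CD$.

By (3), the second halves of the blocks can be coupled, one after another, to independent stationary runs, each with failure probability at most $0.01$. Replacing them by these runs changes $EF_{\mathcal A}$ by at most $0.01J$.

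For the independent runs, introduce independent fair signs $\xi_j$. Symmetrisation, contraction for the 1-Lipschitz map $a\mapsto\min\{a,0\}$, and desymmetrisation [4, Chapter 11] give, in turn,
$$\begin{aligned}0.9J-EF_{\mathcal A}&\le2E\max_A\sum_j\xi_j\min\{U_j(A)-1,0\}\\&\le2E\max_A\sum_j\xi_j(U_j(A)-1)\\&\le4E\max_A\Big|\sum_j(U_j(A)-1)\Big|.\end{aligned}$$
Sorting times by their residue modulo $n$ splits the runs into $n$ sub-samples of length $l$. By Lemma 3.1, the last expression is at most
$$\frac{4n}{B\epsilon}\big(4\sqrt{\epsilon lD}+2D\big)=J\Big(16\sqrt{\frac D{l\epsilon}}+\frac{8D}{l\epsilon}\Big)\le0.09J.$$
This proves the claim. It applies in case (a) with $D=2d$, since $l\ge T/(4n)$.

*Step 3: VC classes.* In case (b), a large enough constant in the hypothesis ensures $l\ge d$ and $l\epsilon\ge Cd\ln(el/d)$. By Lemma 3.2, Step 2 applies to a $(d/l)$-cover $\mathcal A'\subseteq\mathcal A$. The $2JB$ examples of the original stationary chain split into $2n$ unbroken sub-samples of length $l$. Lemma 3.3 therefore gives
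$$E_\pi F_{\mathcal A}\ge E_\pi F_{\mathcal A'}-\frac{2n}{B\epsilon}\,Cd\ln(el/d)\ge0.7J .$$

*Step 4:* In both cases $J\ge CL$, because $B\le301\tau/\epsilon$. By Lemma 3.4, $F_{\mathcal A}\ge J/2$ with probability at least $1-\delta/2$ from any start. Every $A$ is then visited at least $JB\epsilon/2\ge\epsilon T/8$ times. ■

**Theorem 4.2.** *Take any chain in $\mathcal M$ and any initial distribution. Let $h\in H$ have the fewest disagreements with the whole sample. If $|H|\le2^d$ and*
$$T\ge\frac C\epsilon\left(\Gamma+\frac{d+L}{(1-2\eta)^2}\right),$$
*then $er_\pi(h)\le\epsilon$ with probability at least $1-\delta$. If $H$ is only assumed to have VC dimension at most $d$, the same holds with the bound on $T$ multiplied by $\ln\frac1{\epsilon(1-2\eta)}$.*

**Proof:** Apply Lemma 4.1 to the sets $\{g\ne t\}$ with $g\in H$ and $er_\pi(g)>\epsilon$. Condition on a trajectory for which its conclusion holds. Such a $g$ can fit the sample as well as $t$ only if at least half of the observed labels in $\{g\ne t\}$ are flipped. By Hoeffding's inequality, this has probability at most $\exp(-\epsilon T(1-2\eta)^2/16)$.

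There are at most $2^d$ distinct events of this kind in the finite case, and at most $(eT/d)^d$ in the VC case. Under the stated conditions their probabilities sum to at most $\delta/2$. ■

Theorems 4.1 and 4.2 give the optimal form of [6, Theorem 3.1]. Note that the learner needs to know none of $\beta$, $\psi$ and $\eta$.

Theorem 4.2 cannot be obtained from an unconditional union bound over hypotheses. In the chain of Lemma 2.1 with $k=1$ and $p=2\epsilon$, a hypothesis that errs exactly on the marked states is never tested with probability at least $\frac12e^{-96\epsilon T/\Lambda_1}$. Bringing this below $2^{-d}\delta$ takes $T\ge cd\Lambda_1/\epsilon$. When $d$ is proportional to $N$ and $\beta,\delta,\eta$ are fixed, that exceeds our bound by a factor of order $\ln N$.

## 5. Real-valued function learning from Markovian examples

Now the labels and the functions in $H$ take values in $[0,1]$. We use the quadratic loss, with
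$$er_\pi(f)=E_{(x,y)\sim\pi}(f(x)-y)^2,\qquad er_z(f)=\frac1T\sum_{i=1}^T(f(x_i)-y_i)^2,$$
and $opt_\pi(H)=\inf_{f\in H}er_\pi(f)$. A learner is *proper* if its output belongs to $H$. The *pseudo-dimension* of $H$ is the VC dimension of the sets $\{(x,s):f(x)>s\}$, $f\in H$. It is at most $\log_2|H|$.

**Theorem 5.1.** *Suppose $N\ge8d\log_2(2\beta)$. There are a set $X$, a deterministic labelling of $X$ and a class $H$ with $|H|\le2^d$ for which the following holds. If a proper learner achieves $er_\pi(h)\le opt_\pi(H)+\epsilon$ with probability at least $1-\delta$ for every chain in $\mathcal M$ on $X$, from a stationary start, then $T\ge c\Gamma/\epsilon^2$.*

**Proof:** Let $k\in\{1,d\}$ and $\gamma=32\epsilon$. Apply Lemma 2.1 with $p=\frac12$ and marks $(s,b)\in\{1,\dots,k\}\times\{0,1\}$. For $\omega\in\{0,1\}^k$, let $\mu_\omega(s,b)$ be $(1+\gamma)/(2k)$ if $b=\omega_s$, and $(1-\gamma)/(2k)$ otherwise.

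A state with mark $(s,b)$ has label $b$, and an idle state has label 0. Let $H=\{f_\omega\}$, where $f_\omega$ equals $\omega_s$ on both marks $(s,0)$ and $(s,1)$, and 0 on idle states. Under $\mu_\omega$, the excess error of $f_{\omega'}$ is $16\epsilon/k$ times the number of bits in which $\omega'$ and $\omega$ differ. So Lemma 2.2 applies to a successful learner.

If $\omega,\omega'$ differ in one bit, then $\mu_\omega$ and $\mu_{\omega'}$ have affinity
$$1-\frac{1-\sqrt{1-\gamma^2}}k\ge1-\frac{\gamma^2}k.$$
Let $V$ be the number of marks drawn, so that $EV\le1+\kappa T\le1+12T/\Lambda_k$. By Lemma 2.1(iii) and Jensen's inequality, the affinity of the two samples satisfies
$$\rho^2\ge\big(E(1-\gamma^2/k)^V\big)^2\ge\exp\Big(-\frac{4\gamma^2EV}k\Big)\ge\exp\Big(-\frac14-\frac{48\gamma^2T}{k\Lambda_k}\Big).$$
Lemma 2.2 gives $T\ge cd\Lambda_d/\epsilon^2$ for $k=d$, and $T\ge cL\Lambda_1/\epsilon^2$ for $k=1$. Choose the larger. ■

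**Theorem 5.2.** *Let $H$ have pseudo-dimension at most $d$. Take any chain in $\mathcal M$, any label laws and any initial distribution. If $T\ge C\Gamma/\epsilon^2$, then with probability at least $1-\delta$,*
$$\Delta:=\sup_{f\in H}|er_\pi(f)-er_z(f)|\le\epsilon/3 .$$
*On this event, every $h\in H$ that minimises $er_z$ to within $\epsilon/3$ has $er_\pi(h)\le opt_\pi(H)+\epsilon$.*

**Proof:** *Step 1:* Let $\mathcal A$ have VC dimension at most $d$, and let $g$ be a fixed $\{0,1\}$-valued function of the label. We show that an unbroken sub-sample of length $l\ge d$ satisfies
$$E\max_{A\in\mathcal A}\Big|\sum_{i=1}^l\big(1_A(u_i)g(y_i)-\pi(1_Ag)\big)\Big|\le C\sqrt{dl}.\tag{8}$$

We chain down to scale $d/l$ and treat the remainder separately, a standard division also used in [5]. Let $j_0\ge0$ be the least integer with $4^{-j_0}\le d/l$. For $0\le j\le j_0$, let $A_j$ approximate $A$ in a $4^{-j}$-cover given by Lemma 3.2, and put $A_{-1}=\emptyset$. Then
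$$1_Ag=\sum_{j=0}^{j_0}(1_{A_j}-1_{A_{j-1}})g+(1_A-1_{A_{j_0}})g .$$
The $j$th summand has second moment at most $5\cdot4^{-j}$, and it ranges over at most $e^{Cd(j+1)}$ functions. The centred sum of the last term is at most $G(u)+d$ in absolute value. By Lemmas 3.1 and 3.3, the left side of (8) is at most
$$C\sum_{j=0}^{j_0}\Big(2^{-j}\sqrt{dl(j+1)}+d(j+1)\Big)+Cd\ln(el/d)\le C\sqrt{dl}+Cd\ln^2(el/d).$$
Since $l\ge d$, this proves (8).

*Step 2:* Write
$$(f(x)-y)^2=\int_0^1\!\!\int_0^1\big(1\{f(x)>s\}-1\{y>s\}\big)\big(1\{f(x)>s'\}-1\{y>s'\}\big)\,ds\,ds'.$$
For fixed $s,s'$, the integrand expands into four terms $\pm1_A(x)g(y)$. In each, $g$ does not depend on $f$, and $A$ ranges over a family of VC dimension at most $d$.

A stationary sample splits into $n$ unbroken sub-samples, of lengths between $d$ and $2T/n$. Applying (8) to each and integrating gives $E_\pi\Delta\le C\sqrt{nd/T}$.

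*Step 3:* Cut the sample into $\lfloor T/\tau\rfloor$ blocks with lengths between $\tau$ and $2\tau$, and apply Lemma 3.4 to $F=T\Delta/(2\tau)$. With probability at least $1-\delta$,
$$\Delta\le C\sqrt{nd/T}+C\sqrt{\tau L/T}\le C\sqrt{\Gamma/T}.$$
The theorem follows. ■

Theorem 5.2 improves the sample size of [6, Theorem 4.2] and allows $H$ to be infinite. It also replaces by 1 the logarithmic factor that multiplies the sample error in [6, Corollary 4.1]. By Theorem 5.1, its sample size is optimal up to a constant when $N\ge8d\log_2(2\beta)$.

## 6. Conclusions

For $N\ge8d\log_2(2\beta)$ and the parameter ranges of Section 2, we have found the sample size required under condition (1) in both Markovian models of [6]. Each unit of dimension costs a factor $\psi^{-1}\ln(e\beta N/d)$. The worst-case mixing time $\psi^{-1}\ln(e\beta N)$ is paid only for confidence, and classification noise adds the same term as it does for independent examples.

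The lower bounds rely on non-reversibility. For a reversible chain, (1) gives a spectral gap of at least $1-e^{-\psi}$, and [13] then yields bounds free of $N$ for finite classes and a stationary start. Theorem 5.1 concerns proper learners only. We have not determined how much of the extra logarithm for VC classes in Theorem 4.2 is necessary.

## References

[1] D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 2:343–370, 1988.

[2] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[3] J. A. Aslam and S. E. Decatur. On the sample complexity of noise-tolerant learning. *Information Processing Letters*, 57:189–195, 1996.

[4] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] Z. Chen, Y. Liang and X. Wang. Uniform convergence and optimal agnostic learning under Dobrushin dependence. arXiv:2612.24970, 2026.

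[6] V. L. R. Chinthalapati. Learning from noisy data and Markovian processes. Preprint, 2015.

[7] D. F. de Bernardini, C. Gallesco and S. Popov. On uniform closeness of local times of Markov chains and i.i.d. sequences. arXiv:1610.02532, 2016.

[8] D. Gamarnik. Extension of the PAC framework to finite and countable Markov chains. *IEEE Trans. Inform. Theory*, 49(1):338–345, 2003.

[9] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69:217–232, 1995.

[10] P. D. Laird. *Learning from Good and Bad Data*. Kluwer, 1988.

[11] S. Mendelson. Learning without concentration. *Journal of the ACM*, 62(3), 2015.

[12] D. Nagaraj, X. Wu, G. Bresler, P. Jain and P. Netrapalli. Least squares regression with Markovian data: fundamental limits and algorithms. *NeurIPS*, 2020.

[13] D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability*, 20, 2015.

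[14] J. Radhakrishnan. An entropy proof of Bregman's theorem. *J. Combin. Theory Ser. A*, 77:161–164, 1997.

[15] H. U. Simon. General bounds on the number of examples needed for learning probabilistic concepts. *J. Comput. System Sci.*, 52:239–254, 1996.

[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[17] L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.

[18] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 22:94–116, 1994.

[19] I. Ziemann, S. Tu, G. J. Pappas and N. Matni. Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. *ICML*, 2024.
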